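# A Short Proof that Patient Learning Implies the Compatibility Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fudenberg and He (2018) prove that when patient, long-lived Bayesian agents learn to play a signaling game, the receivers' limiting behavior satisfies a compatibility criterion. This paper gives a short proof of that theorem. The senders' side follows from one rule: a sender never uses a signal whose Gittins index is below the lowest index that another signal has had so far. The receivers' side follows from the variance of a Beta distribution. Beyond elementary analysis and probability, only the Gittins index theorem is used without proof. The argument allows patience and lifetimes to grow at any relative rates. It also shows that one belief supports all responses to a signal from which some type could gain.

## 1 Introduction

In a signaling game, Bayes' rule does not say what a receiver should believe after a signal that nobody sends. Fudenberg and He (2018), henceforth FH, restrict these beliefs using a learning model in which inexperienced senders try such signals. Their main result, Theorem 2, says that every patiently stable strategy profile satisfies the *compatibility criterion*. Roughly, a signal cannot count as evidence against the type that is more inclined to send it.

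The theorem holds for three reasons. More compatible types send a signal more often. A type who could gain from a signal tries it many times. Receivers who see a signal many times learn who sends it. FH prove the first by induction along coupled histories, the second in an online appendix, and the third from a theorem on rare events due to Fudenberg, He, and Imhof (2017). I keep this division and prove all three directly. The first two come from the same one-line inequality.

### 1.1 An Example

In the beer-quiche game of Cho and Kreps (1987), the sender is strong with probability 0.9 and otherwise weak. She gets 2 for avoiding a fight, plus 1 for her preferred breakfast, which is **Beer** if she is strong and **Quiche** if she is weak. A sender who is learning chooses the breakfast with the higher Gittins index. Give both types the same list of responses to Beer and the same list of responses to Quiche. After equal experience, the strong type has the higher Beer index and the lower Quiche index.

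Suppose that by some age the weak type has had more Beers. Consider the Beer record at which the strong type's Beer index was lowest. The weak type passed through this record and chose Beer again, say after $m$ Quiches. So even that lowest Beer index exceeds the index the strong type would give Quiche after $m$ Quiches. She therefore cannot have had more than $m$ Quiches. But then she has had fewer breakfasts than the weak type, which is absurd.

Comparing indices also forces experimentation. The strong type's Quiche index is at most 2, and if she is patient her Beer index stays near 3 for many trials. Receivers live as long as senders, so they see Beer many times and learn that at least 90 percent of it comes from strong types. In a general game the index of the equilibrium signal need not start low, so one must also show that it becomes low early in life.

### 1.2 Outline of the Argument

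Section 2 describes the model. Section 3 proves the inequality behind the example (Lemma 1). Section 4 uses it to rank the types' signal frequencies (Lemma 2), and then treats the receivers (Lemma 3). Section 5 uses it again to obtain many experiments (Lemma 4) and deduces the theorem. Lemmas 2–4 play the roles of FH's lemmas with the same numbers.

There are four savings.

- Looking at the lowest past index removes the induction from Lemma 2.
- Lemma 3 needs neither the polynomial approximation nor the large-deviation bound behind the rare-events theorem.
- Lemma 4 examines the index of one signal in use at one deterministic sample size. It does not track when experimentation ends, and does not use the fact that the limit is an equilibrium.
- The last step takes a limit of true posteriors, so no constants or error bounds are needed for each pair of types.

### 1.3 Related Work

The model is FH's geometric-lifetime version of Fudenberg and Levine (1993). Besides the three-part plan, I take from FH the coupling through pre-programmed responses, the representation of an index as a payoff against a mixed response, and the receiver strategy assembled from two types' stopping rules. The idea that patience keeps an index high while experience brings it down is also theirs. All of these are proved here as needed. Fudenberg and He (2020, 2021) extend their approach to other priors and games.

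The lowest past index is the prevailing charge of Weber (1992). Lemma A.1 is a weak form of the concentration result of Diaconis and Freedman (1990), proved by the standard compactness argument of Wald (1949). Comparison with a benchmark posterior through a bounded density ratio appears in Fudenberg and Levine (1993).

Fudenberg and He (2026a) prove convergence to Nash equilibrium at any relative rates of patience and lifetime. The closest recent paper is Fudenberg and He (2026b). Its Theorem 2 computes off-path beliefs exactly when $1-\delta=O(1-\gamma)$ and the signal is strictly unprofitable for every type. The theorem proved here has neither hypothesis.

That paper already uses prior conditions like (P1) and (P2) below. Its Lemma B.8 is a quantitative version of Lemma 3, for which I claim no novelty. Its Lemma B.5 bounds the expected number of trials needed to bring all indices down, which is more than Lemma 4 requires. My account of these two lemmas, and of FH's online proof, rests on their descriptions in the respective main texts. The contribution here is the short complete proof, and in particular the reduction of both sender lemmas to Lemma 1.

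## 2 Model

### 2.1 The Signaling Game

The sets of types $\Theta$, signals $S$, and actions $A$ are finite. Types have a full-support distribution $\lambda$. The payoffs of the sender and receiver are $u_1(\theta,s,a)$ and $u_2(\theta,s,a)$, extended linearly to mixed actions and beliefs. A strategy profile $\pi$ consists of distributions $\pi_1(\cdot|\theta)\in\Delta(S)$ and $\pi_2(\cdot|s)\in\Delta(A)$. For $P\subseteq\Delta(\Theta)$, let $\mathrm{BR}(P,s)$ be the set of actions that maximize $u_2(p,s,\cdot)$ for some $p\in P$.

Normalize $u_1$ to take values in $[0,1]$. Assume $|S|\ge2$, since with one signal every receiver holds the belief $\lambda$ and the theorem is trivial.

### 2.2 Individual Learning

Each agent is a receiver, or a sender of one fixed type, for life. Agents play against a random opponent each period, survive with probability $\gamma<1$, and discount by $\delta<1$. They regard the opposing population's strategy as fixed but unknown. Each role uses a deterministic policy that maximizes expected payoff discounted by $\beta=\delta\gamma$. Only parameters near 1 will matter, so take $\beta>0$.

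A sender observes the response to the signal she sent. A receiver knows $\lambda$, and observes the signal and, after the match, the sender's type.

FH call the priors *regular* if three conditions hold:

1. They are independent across signals for senders, and across types for receivers.
2. The senders' common prior has a density that is continuous and positive on the interior of its domain.
3. For each $\theta$, the receivers' prior density on $\pi_1(\cdot|\theta)$, divided by some Dirichlet density, is uniformly continuous and bounded away from zero on the interior of $\Delta(S)$.

A uniformly continuous function on the interior of a simplex is bounded. So regularity implies the following properties, which are all that I use.

**(P1)** All senders have the same prior. It is independent across signals, and each marginal has full support on $\Delta(A)$.

**(P2)** The receivers' prior is independent across types. Its marginal for $\theta$ has a density $h_\theta$ relative to a Dirichlet distribution with positive parameters $(\alpha^\theta_r)_{r\in S}$, and $\sup h_\theta\le C\inf h_\theta$ for some finite $C$.

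A receiver's actions do not affect what he observes. After signal $s$ he therefore best responds to his current belief, which is proportional to $\lambda(\theta)\hat x_\theta$. Here $\hat x_\theta>0$ is his posterior mean of $\pi_1(s|\theta)$.

### 2.3 Steady States and Their Limits

In a steady state, the distribution of personal histories in each role reproduces itself. The empty history has mass $1-\gamma$. A one-period extension of a history has $\gamma$ times that history's mass, multiplied by the probability of the new observation under aggregate play $\pi$. It follows that a randomly drawn agent has an age $T$ with
$$\mathbb P[T=t]=(1-\gamma)\gamma^t,\qquad t=0,1,\dots,$$
and a history generated by $T$ matches against independent draws from $\pi$. The profile $\pi$ is in turn the distribution of these agents' next choices.

For senders, draw the responses in advance. A *response path* lists, for each signal $r$, an infinite sequence of independent draws from $\pi_2(\cdot|r)$. The lists are independent of one another and of $T$. The $j$th use of $r$ receives the $j$th entry in its list. All types face the same path.

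On a given path, let $s_\theta(t)$ be the signal type $\theta$ sends at age $t$, and let $n_\theta(r,t)$ count her uses of $r$ before age $t$. Then $\sum_r n_\theta(r,t)=t$ and $\pi_1(s|\theta)=\mathbb P[s_\theta(T)=s]$. Since $\mathbb P[T>t]=\gamma^{t+1}$,
$$\mathbb E\,n_\theta(s,T)=\sum_{t\ge0}\gamma^{t+1}\,\mathbb P[s_\theta(t)=s]=\frac{\gamma}{1-\gamma}\,\pi_1(s|\theta).\tag{1}$$

**Definition 1.** Fix the priors. A profile is *$\delta$-stable* if it is a limit of steady-state profiles as $\gamma\to1$ with $\delta$ fixed. It is *patiently stable* if, for some regular priors, it is a limit of $\delta_k$-stable profiles with $\delta_k\to1$. A *patient sequence* is a convergent sequence of steady-state profiles $\pi^k\to\pi^*$ with $(\delta_k,\gamma_k)\to(1,1)$, under fixed priors satisfying (P1) and (P2).

Every patiently stable profile is the limit of a patient sequence: approximate the $k$th $\delta_k$-stable profile to within $1/k$ by a steady state with $\gamma_k>1-1/k$. Along a patient sequence I usually suppress $k$, and limits refer to $k\to\infty$.

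## 3 Optimal Experimentation and Type Compatibility

### 3.1 The Gittins Index

Let $\nu_{r,j}$ be the posterior on the mixed response to $r$ after the first $j$ entries of its list. By (P1), it is the same for all types. Draw $q$ from $\nu_{r,j}$, and then draw $a_0,a_1,\dots$ independently from $q$. The Gittins index is
$$I_\theta(r,j)=\sup_\tau\frac{\mathbb E\sum_{t<\tau}\beta^t u_1(\theta,r,a_t)}{\mathbb E\sum_{t<\tau}\beta^t}.$$
The supremum is over stopping times $\tau\in\{1,2,\dots,\infty\}$, so the event $\{\tau>t\}$ depends only on $a_0,\dots,a_{t-1}$.

**Fact** (Gittins, 1979). *In a discounted bandit problem with finitely many independent arms and bounded rewards, a policy is optimal if and only if it almost surely chooses an arm of maximal current index in every period.*

Every finite list of responses has positive prior probability. Hence, on every path, $s_\theta(t)$ maximizes $I_\theta(r,n_\theta(r,t))$ over $r$.

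Put $w_\tau(q)=\mathbb E[\sum_{t<\tau}\beta^t\mid q]$, so that $1\le w_\tau\le1/(1-\beta)$. Given $q$, the action $a_t$ is independent of $\{\tau>t\}$. The numerator of the index is therefore $\int u_1(\theta,r,q)w_\tau(q)\,d\nu_{r,j}$, and
$$I_\theta(r,j)=\max_{q\in K(r,j)}u_1(\theta,r,q),\qquad K(r,j)=\operatorname{closure}\left\{\frac{\int q\,w_\tau(q)\,d\nu_{r,j}}{\int w_\tau(q)\,d\nu_{r,j}}\right\}_{\tau}.\tag{2}$$
The set $K(r,j)\subseteq\Delta(A)$ does not depend on the type.

### 3.2 The Lowest Past Index

The lowest index that signal $s$ has had by age $t$ is
$$L_\theta(s,t)=\min\{I_\theta(s,j):0\le j\le n_\theta(s,t)\}.$$

**Lemma 1.** *For any signals $r,s$ and integer $m\ge0$, if $n_\theta(r,t)>m$, then $L_\theta(s,t)\le I_\theta(r,m)$.*

*Proof.* At some age before $t$, the sender chose $r$ after exactly $m$ earlier uses. The index of $s$ at that age was at most $I_\theta(r,m)$. ∎

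### 3.3 Type Compatibility

**Definition 2.** Write $\theta'\succ_s\theta''$, and say that $\theta'$ is *more compatible* with $s$ than $\theta''$ is, if every $(q_r)_{r\in S}\in\Delta(A)^S$ satisfies
$$u_1(\theta'',s,q_s)\ge\max_{r\ne s}u_1(\theta'',r,q_r)\quad\Longrightarrow\quad u_1(\theta',s,q_s)>\max_{r\ne s}u_1(\theta',r,q_r).$$

## 4 Aggregate Behavior of Senders and Receivers

### 4.1 Compatibility Orders Signal Frequencies

**Lemma 2.** *If $\theta'\succ_s\theta''$, then $\pi_1(s|\theta')\ge\pi_1(s|\theta'')$ in every steady state.*

As in the example, if $\theta'$ were behind on $s$, she could not be ahead on any other signal.

*Proof.* By (1), it suffices to show that $n_{\theta'}(s,t)\ge n_{\theta''}(s,t)$ on every path and at every age. Suppose this fails at $t$. Choose $j\le n_{\theta'}(s,t)$ with $I_{\theta'}(s,j)=L_{\theta'}(s,t)$. Since $j<n_{\theta''}(s,t)$, type $\theta''$ made her $(j+1)$st use of $s$ before age $t$. For $r\ne s$, let $m_r$ be the number of times she had then used $r$.

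Using (2), choose $q_s\in K(s,j)$ attaining $I_{\theta''}(s,j)$. For each $r\ne s$, choose $q_r\in K(r,m_r)$ attaining $I_{\theta'}(r,m_r)$. Because $\theta''$ chose $s$,
$$u_1(\theta'',s,q_s)=I_{\theta''}(s,j)\ge I_{\theta''}(r,m_r)\ge u_1(\theta'',r,q_r)\qquad\text{for all }r\ne s.$$
Compatibility then gives
$$L_{\theta'}(s,t)=I_{\theta'}(s,j)\ge u_1(\theta',s,q_s)>u_1(\theta',r,q_r)=I_{\theta'}(r,m_r)\qquad\text{for all }r\ne s.$$
By Lemma 1, $n_{\theta'}(r,t)\le m_r\le n_{\theta''}(r,t)$ for all $r\ne s$. Adding these inequalities to $n_{\theta'}(s,t)<n_{\theta''}(s,t)$ gives $t<t$. ∎

### 4.2 Receivers Learn Who Sends a Signal

Fix a signal $s$. Its steady-state frequency and, when that is positive, the true distribution of its senders are
$$z=\sum_\theta\lambda(\theta)\pi_1(s|\theta),\qquad p(\theta)=\frac{\lambda(\theta)\pi_1(s|\theta)}{z}.\tag{3}$$

**Lemma 3.** *Suppose that $z/(1-\gamma)\to\infty$ and $p\to p^*$ along a patient sequence. Then $\pi_2^*(\cdot|s)$ is supported on best responses to $p^*$.*

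The hypothesis says that a typical receiver sees $s$ many times. His posterior is within a constant factor of a Dirichlet distribution, and a constant factor does no harm to a vanishing mean squared error.

*Proof.* Draw a receiver at random and fix $\theta$. Let $X$ be $\alpha^\theta_s$ plus the number of times he has seen $\theta$ send $s$. Let $Y$ be $\sum_r\alpha^\theta_r$ plus the number of times he has met $\theta$.

Under the Dirichlet prior in (P2), his posterior on $\pi_1(s|\theta)$ would be $\mathrm{Beta}(X,Y-X)$. This has mean $X/Y$ and variance at most $X/Y^2$. His actual posterior has a density relative to the Dirichlet posterior that is proportional to $h_\theta$, and hence at most $C$. So its mean squared deviation from $X/Y$ is at most $CX/Y^2$. By Jensen's inequality,
$$|Y\hat x_\theta-X|\le\sqrt{CX}.\tag{4}$$

For each $R>0$, we have $\mathbb P[Tz\le R]\le(1-\gamma)(1+R/z)\to0$. Thus $Tz$ and $T$ tend to infinity in probability. Given $T$, the counts in $X$ and $Y$ are binomial, with means $Tzp(\theta)$ and $T\lambda(\theta)$ and variances at most $Tz$ and $T$. Chebyshev's inequality gives
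$$\frac{X}{Tz}\to p^*(\theta),\qquad\frac YT\to\lambda(\theta)\qquad\text{in probability.}$$
Dividing (4) by $Tz$ shows that $\lambda(\theta)\hat x_\theta/z\to p^*(\theta)$ in probability.

This holds for every $\theta$, so the receiver's belief after $s$ converges in probability to $p^*$. An action that is not a best response to $p^*$ is not a best response to nearby beliefs, so its frequency tends to zero. ∎

## 5 Implications for Limits of Steady States

### 5.1 The Compatibility Criterion

Let $u_1(\theta;\pi^*)=\sum_r\pi_1^*(r|\theta)\,u_1(\theta,r,\pi_2^*(\cdot|r))$ be the payoff of type $\theta$ under $\pi^*$.

**Definition 3.** The types who could gain from $s$ are
$$J(s,\pi^*)=\Big\{\theta:\max_a u_1(\theta,s,a)>u_1(\theta;\pi^*)\Big\}.$$
The *admissible beliefs* at $s$ are
$$P(s,\pi^*)=\left\{p\in\Delta(\Theta):\frac{p(\theta')}{\lambda(\theta')}\ge\frac{p(\theta'')}{\lambda(\theta'')}\text{ whenever }\theta'\succ_s\theta''\text{ and }\theta'\in J(s,\pi^*)\right\}.$$
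The profile $\pi^*$ satisfies the *compatibility criterion* if $\pi_2^*(\cdot|s)$ is supported on $\mathrm{BR}(P(s,\pi^*),s)$ for every $s$.

FH write these inequalities as odds ratios with the convention $0/0=0$, which is equivalent.

### 5.2 Types Who Could Gain Experiment Many Times

**Lemma 4.** *Along a patient sequence with limit $\pi^*$, if $\theta\in J(s,\pi^*)$, then $\pi_1(s|\theta)/(1-\gamma)\to\infty$.*

Such a type spends a positive share of her life on a signal $r$ that pays less than $s$ might. The index of $r$ soon falls, so by Lemma 1 she keeps using $r$ only if the index of $s$ has fallen too. For a patient sender, that takes many trials of $s$.

The proof uses a standard concentration bound, proved in the Appendix.

**Lemma A.1.** *Let $\nu$ be a full-support prior on $\Delta(A)$, let $H\subseteq\Delta(A)$ be closed, and let $q^*\in\Delta(A)\setminus H$. There are a neighborhood $V$ of $q^*$ and constants $D<\infty$ and $\rho\in(0,1)$ such that, after any $m\ge1$ observations with empirical distribution in $V$, the posterior probability of $H$ is at most $D\rho^m$.*

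*Proof of Lemma 4.* The first two steps hold for any type $\theta$ and any signals $r$ and $s$.

**Step 1.** *If $c>u_1(\theta,r,\pi_2^*(\cdot|r))$, then $\liminf\mathbb P[L_\theta(s,T)\le c]\ge\pi_1^*(r|\theta)$.*

Let $m=\lceil(1-\gamma)^{-1/2}\rceil$. On each path, at most $m+1$ ages $t$ have both $s_\theta(t)=r$ and $n_\theta(r,t)\le m$, and each age has probability at most $1-\gamma$. When $n_\theta(r,T)>m$, Lemma 1 applies. Hence
$$\pi_1(r|\theta)\le(1-\gamma)(m+1)+\mathbb P[I_\theta(r,m)>c]+\mathbb P[L_\theta(s,T)\le c].\tag{5}$$
The first term on the right tends to zero, so it remains to show that the second does.

Let $q^*=\pi_2^*(\cdot|r)$, choose $b$ with $u_1(\theta,r,q^*)<b<c$, and put $H=\{q:u_1(\theta,r,q)\ge b\}$. Payoffs lie in $[0,1]$ and $1\le w_\tau\le1/(1-\gamma)\le m^2$, so (2) gives
$$I_\theta(r,m)\le b+m^2\,\nu_{r,m}(H).$$
The empirical distribution of the first $m$ responses to $r$ has mean $\pi_2(\cdot|r)\to q^*$, and each coordinate has variance at most $1/m\to0$. With probability tending to one, it therefore lies in the neighborhood $V$ of Lemma A.1. On that event, $I_\theta(r,m)\le b+Dm^2\rho^m$, which is below $c$ for large $k$.

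**Step 2.** *If $c<\max_a u_1(\theta,s,a)$ and $N$ is fixed, then for large $k$ we have $I_\theta(s,j)>c$ for all $j<N$, on every path.*

Only finitely many posteriors can arise from fewer than $N$ observations, so it suffices to treat one of them, $\nu$. It has full support. Let $a$ maximize $u_1(\theta,s,\cdot)$. Let $\tau$ stop after $\ell$ trials, unless all $\ell$ responses are $a$, in which case it never stops. Then
$$(1-\beta)w_\tau(q)=1-\beta^\ell+\beta^\ell q(a)^\ell.$$
As $\beta\to1$, the weight that the corresponding mixed response in (2) puts on $a$ converges to
$$\frac{\int q(a)^{\ell+1}\,d\nu}{\int q(a)^\ell\,d\nu}\ \ge\ \Big(\int q(a)^\ell\,d\nu\Big)^{1/\ell},$$
where the inequality is Jensen's. By full support, the right side tends to 1 as $\ell\to\infty$. So for a large fixed $\ell$, this mixed response pays more than $c$ for all $\beta$ near 1.

**Step 3.** Since $\theta\in J(s,\pi^*)$, there are a signal $r$ with $\pi_1^*(r|\theta)>0$, possibly $s$ itself, and a number $c$ such that
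$$u_1(\theta,r,\pi_2^*(\cdot|r))<c<\max_a u_1(\theta,s,a).$$
Fix $N$. By Step 2, for large $k$ the event $L_\theta(s,T)\le c$ implies $n_\theta(s,T)\ge N$. Step 1 then gives $\liminf\mathbb E\,n_\theta(s,T)\ge N\pi_1^*(r|\theta)$. As $N$ is arbitrary, (1) completes the proof. ∎

### 5.3 The Main Theorem

**Theorem.** *The limit $\pi^*$ of any patient sequence satisfies the compatibility criterion. In particular, every patiently stable profile does.*

*Moreover, if $J(s,\pi^*)\ne\emptyset$, then all actions in the support of $\pi_2^*(\cdot|s)$ are best responses to a single belief $p^*$, and $p^*(\theta')/\lambda(\theta')\ge p^*(\theta'')/\lambda(\theta'')$ for every pair with $\theta'\succ_s\theta''$.*

*Proof.* Fix $s$. If $J(s,\pi^*)$ is empty, every belief is admissible. Each receiver best responds to some belief, so $\pi_2(\cdot|s)$ and its limit are supported on $\mathrm{BR}(\Delta(\Theta),s)$.

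Otherwise, Lemma 4 gives $z/(1-\gamma)\to\infty$. Pass to a subsequence along which the true posterior $p$ in (3) converges to some $p^*$. Since $p(\theta)/\lambda(\theta)=\pi_1(s|\theta)/z$, Lemma 2 shows that $p$ satisfies all the stated inequalities. So does $p^*$, which is therefore admissible. By Lemma 3, $\pi_2^*(\cdot|s)$ is supported on best responses to $p^*$. ∎

**Remark.** FH's last step bounds, for each pair of types, the probability of actions that are not best responses to any belief satisfying that pair's inequality. It then adds the bounds. An action can pass each of these tests without being a best response to a belief that satisfies all the inequalities together, so the union bound should be applied to beliefs. The proof of their Lemma 3 permits this repair. With a single limiting belief, the issue does not arise.

## 6 Discussion

FH let lifetimes grow before patience, and leave the other order open. The proof above does not distinguish between them. Step 1 of Lemma 4 needs only $\beta\le\gamma$, which holds in every steady state. Step 2 needs only $\beta\to1$.

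FH also show, separately from their Theorem 2, that patiently stable profiles are Nash equilibria, and Fudenberg and He (2026a,b) extend this to arbitrary rates. That fact was not needed above. Because FH's introduction includes it in its summary of the main result, the Appendix derives it from the same estimates.

**Proposition.** *The limit of any patient sequence is a Nash equilibrium.*

## A Appendix: Remaining Proofs

### A.1 Proof of Lemma A.1

Assume $H$ is nonempty. After $m$ observations with empirical distribution $f$, the likelihood of $q$ is $\phi(f,q)^m$, where $\phi(f,q)=\prod_a q(a)^{f(a)}$ and $0^0=1$. Each factor is continuous except where $f(a)=q(a)=0$, and there it takes its maximum value. So $\phi$ is upper semicontinuous, and it is continuous wherever $q$ is interior.

The function $\phi(q^*,\cdot)$ is continuous, and by Gibbs' inequality its only maximizer is $q^*$. Hence there are an interior point $q^\circ$ and numbers $\eta,\eta'$ with
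$$\max_{q\in H}\phi(q^*,q)<\eta<\eta'<\phi(q^*,q^\circ).$$
Since $H$ is compact, there are neighborhoods $V$ of $q^*$ and $B$ of $q^\circ$ such that $\phi<\eta$ on $V\times H$ and $\phi>\eta'$ on $V\times B$. Full support gives $\nu(B)>0$. For $f\in V$, Bayes' rule bounds the posterior probability of $H$ by $(\eta/\eta')^m/\nu(B)$. ∎

### A.2 Proof of the Proposition

If $s$ has positive probability under $\pi^*$, then $z$ has a positive limit. Lemma 3 then shows that the receiver best responds to the Bayesian posterior at $s$.

For the senders, suppose that
$$u_1(\theta,r,\pi_2^*(\cdot|r))<c<b<u_1(\theta,s,\pi_2^*(\cdot|s)).$$
It suffices to show that $\pi_1^*(r|\theta)=0$. Apply Lemma A.1 with $q^*=\pi_2^*(\cdot|s)$ and $H=\{q:u_1(\theta,s,q)\le b\}$. Let $f_j$ be the empirical distribution of the first $j$ responses to $s$. Taking $\tau=1$ shows that $f_j\in V$ implies $I_\theta(s,j)\ge b(1-D\rho^j)$. This exceeds $c$ for all $j\ge N_0$, where $N_0$ does not depend on $k$.

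Choose $\varepsilon>0$ so that $V$ contains every distribution within $2\varepsilon$ of $q^*$ in the maximum norm. For large $k$, the distribution $\pi_2(\cdot|s)$ is within $\varepsilon$ of $q^*$. Hoeffding's inequality then gives $\mathbb P[f_j\notin V]\le2|A|e^{-2\varepsilon^2j}$ for all $j\ge1$.

Fix $N\ge N_0$. For large $k$, Step 2 of Lemma 4 rules out $I_\theta(s,j)\le c$ for $j<N$. Step 1 therefore yields
$$\pi_1^*(r|\theta)\le\liminf\mathbb P[L_\theta(s,T)\le c]\le2|A|\sum_{j\ge N}e^{-2\varepsilon^2j}.$$
Letting $N\to\infty$ gives $\pi_1^*(r|\theta)=0$. ∎
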